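# Higher Order Kernel Mean Embeddings Determine Filtrations up to a Time Change

Claude

*Autonomous unpublished manuscript*

## Abstract

The signature determines a path only up to reparametrisation and tree-like excursions. The second loss can be almost total, since the signature of a real-valued path records nothing but its increment. Higher order kernel mean embeddings (KMEs) alternate signatures with conditional expectations. We prove that for martingales the conditioning restores the tree-like excursions. If information arrives continuously, two filtered processes have the same KMEs of all orders if and only if their filtrations become equivalent, in the sense of Hoover and Keisler, after random time changes. No time channel, normalisation or non-degeneracy is needed, and no finite order suffices. We then treat arbitrary filtrations. Their KMEs exist, are limits of the discrete-time ones, and form a compact set whose points correspond exactly to continuous normal forms. As a consequence, kernel regression approximates American and path-dependent option prices uniformly over all continuous martingale models with values in a given cube.

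## 1 Introduction

Kernel mean embeddings are useful because they identify distributions. On path space the standard feature map is the signature, and what it identifies is settled by the theorem of Hambly and Lyons [4] and its extension to rough paths [5]. Two paths have the same signature exactly when they agree up to reparametrisation and tree-like excursions, that is, pieces which are later retraced.

To take filtrations into account, Salvi, Lemercier, Liu, Horvath, Damoulas and Lyons [1] condition the signature on the past, take the signature of the resulting martingale, and iterate. Their construction is stated in discrete time and without a time channel. The known identification results add time as a coordinate at every order [2, 3], which removes the tree-like excursions and also the invariance under reparametrisation. This leaves a basic question open. *What does the construction itself identify, and what becomes of it in continuous time?* One might expect it to identify very little, because a martingale can retrace its path at every scale and each order takes another signature.

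We show that no excursion is lost. We first construct the KMEs of all orders for an arbitrary filtration and prove that discrete-time KMEs converge to them (Sec. 3.1). Our main result is a uniqueness theorem: when the predictive KMEs are continuous, the hierarchy is a complete invariant of the filtration up to a random time change (Sec. 3.2). With jumps there is one further identification, between a jump and a Walsh Brownian motion along its possible directions. This leads to a normal form for every filtration and to a compactness theorem without tightness assumptions (Sec. 3.3). All orders are needed, even for a stopped real Brownian motion (Sec. 3.4). Finally, we show that the KMEs determine the law of every bounded continuous martingale up to reparametrisation (Sec. 4.1), and that distribution regression for American options is universal uniformly over all such martingales (Sec. 4.2).

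### 1.1 Related work

Adapted distributions are due to Aldous [11] and to Hoover and Keisler [12]. The closest earlier result is that of Bonnier, Liu and Oberhauser [2]: on a fixed finite grid, time-augmented higher rank expected signatures characterise adapted distributions and their topologies. They raise continuous time and the propagation of tightness in [2, Remark 1], and the topology obtained without time augmentation in [2, Remark 5]. Continuous time is also the closing question of [1]. Universality for optimal stopping is proved in [3] on a fixed grid, uniformly on compact sets of models. Completeness and compactness for adapted topologies are studied in [13] in discrete time and in [14, 15] in continuous time. In [14] an adapted distribution is represented by the law of a martingale of iterated predictions. All these works keep the time parametrisation fixed.

At first order, the signature determines the sample paths of multidimensional Brownian motion [6] and of suitably non-degenerate diffusions [7]. No such pathwise statement holds for general martingales. The expected signature determines the law of the signature under a growth condition [8] or after normalisation [9]. The growth condition fails already for Brownian motion stopped on a circle [10], so we need a separate argument for the moment problem.

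We borrow several ideas. Building an intrinsic clock from potentials goes back to the theorem of Blumenthal, Getoor and McKean on Markov processes with identical hitting distributions [16], and (7) below is a form of Kac's moment formula. Compactness through time changes appears in [17]. Signatures of semimartingales, their moments and their approximation are treated in [18, 19].

## 2 Preliminaries

Time runs over $[0,\infty]$ and is preceded by an instant $0-$, so that a jump at time $0$ is allowed. Filtrations satisfy the usual conditions, $\mathcal F_{0-}$ is trivial, and $\mathcal F_\infty=\bigvee_t\mathcal F_t$.

### 2.1 The signature of a semimartingale

Let $(Z^a)$ be càdlàg semimartingales indexed by letters $a$. Define iterated brackets by $[Z]^a=Z^a$ and $[Z]^{va}=[[Z]^v,Z^a]$. The *signature* is the family indexed by words given by $S^\emptyset=1$ and

$$S^w_t=\sum_{w=uv,\ v\neq\emptyset}\frac1{|v|!}\int_{[0,t]}S^u_{s-}\,d[Z]^v_s. \tag{1}$$

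For continuous $Z$ this is the Stratonovich recursion $S^{wa}=\int S^w\circ dZ^a$. A jump multiplies $S$ on the right by the tensor exponential $\exp(\Delta Z)$, so a piecewise constant path has the signature of its linear interpolation. Chen's identity and the shuffle identity hold [18, 19]. The latter says that $S^uS^v$ is a linear combination of the $S^w$.

### 2.2 Models and adapted distributions

Fix a countable set $I_1$ and finite bounds $(b_i)_{i\in I_1}$. A *model* $\mathbb X$ consists of a filtered probability space together with:

- $\mathcal F_\infty$-measurable variables $\xi^i$, $i\in I_1$, with $|\xi^i|\le b_i$;
- a *clock* $C$, which is a continuous, nondecreasing, adapted process with $C_{0-}=C_0=0$ and $C_\infty\le1$.

The main case is $C=0$. Taking $C_t=t\wedge1$ adds calendar time as a channel.

The setting of [1] is obtained when $C=0$, the $\xi^i$ are the signature coordinates of a piecewise linear process with deterministic starting point, and the filtration is frozen between grid times. Any process with a Polish path space is covered by letting $\xi$ be a bounded separating sequence of path features. A bounded martingale $X$ is covered by $\xi=X_\infty$.

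*Adapted functionals* are built from the variables $\xi^i$ and $C_t$ by finitely many applications of continuous functions and conditional expectations $\mathbb E[\,\cdot\,|\mathcal F_t]$. Two models have the same *adapted distribution* if every adapted functional has the same mean in both [12].

## 3 Higher order kernel mean embeddings in continuous time

All proofs are in the Appendix.

### 3.1 Construction and discretisation

Let $I_{n+1}$ be the set of nonempty words in the alphabet $\{0\}\cup I_n$, and let $I$ be the disjoint union of the $I_n$. Put $M^0=C$ and define recursively

$$M^\alpha_t=\mathbb E[\xi^\alpha|\mathcal F_t]\quad(\alpha\in I_n),\qquad \xi^w=S^w_\infty\quad(w\in I_{n+1}),\qquad \mu^\alpha=\mathbb E[\xi^\alpha],$$

where $S^w$ is given by (1) with $Z^a=M^a$. The family $(M^\alpha)_{\alpha\in I_n}$ is the *$n$th order predictive KME*, and $(\mu^\alpha)_{\alpha\in I_n}$ is the *$n$th order KME*. In the setting of [1] these are the non-constant coordinates of the objects defined there. We write $\mu(\mathbb X)=(\mu^\alpha)_{\alpha\in I}$.

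To discretise, let $t_j=j/m$ for $j<m^2$ and $t_{m^2}=\infty$. Put $r_m(t)=t_j$ for $j/m\le t<(j+1)/m$ and $j<m^2$, and $r_m(t)=\infty$ for $t\ge m$. The model $\mathbb X_m$ has the same $\xi^i$, the filtration $\mathcal F_{r_m(t)}$, and the clock $m\int_{(t-1/m)^+}^tC_{r_m(s)}\,ds$.

**Theorem 1.** *For every $\alpha\in I$ and $p<\infty$, the norm $\|\xi^\alpha\|_p$ is bounded uniformly over all models. Moreover $\mu^\alpha(\mathbb X_m)\to\mu^\alpha(\mathbb X)$ as $m\to\infty$.*

Thus regularity does not deteriorate with the order: every coordinate of every predictive KME is a martingale with all moments. Fix weights $\kappa_\alpha>0$ with $\sum_\alpha\kappa_\alpha\sup_{\mathbb X}|\mu^\alpha(\mathbb X)|^2<\infty$ and set

$$\mathcal D(\mathbb X,\mathbb Y)^2=\sum_{\alpha\in I}\kappa_\alpha\big(\mu^\alpha(\mathbb X)-\mu^\alpha(\mathbb Y)\big)^2.$$

This maximum mean discrepancy (MMD) metrises coordinatewise convergence of KMEs. In the setting of [1] it vanishes exactly when the MMDs of all orders defined there vanish.

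### 3.2 The uniqueness theorem

A model is *continuous* if no $M^\alpha$ has a jump, including at time $0$. Every model in a Brownian filtration is continuous.

A *time change* of a continuous model is a right-continuous nondecreasing family of stopping times $\tau_u\in[0,\infty]$, with $\tau_u\to\infty$, such that $C$ and all $M^\alpha$ are constant on every interval $[\tau_{u-},\tau_u]$. Here $\tau_{0-}=0$. The time-changed model has the same $\xi^i$, the filtration $\mathcal F_{\tau_u}$ and the clock $C_{\tau_u}$. Stratonovich integrals commute with such time changes. By induction its predictive KMEs are $M^\alpha_{\tau_u}$, so its KMEs are unchanged.

There is a canonical time change. Enumerate the pairs $(\alpha,k)\in I\times\mathbb N$ once and for all, and list the martingales

$$B^{\alpha,k}_t=\mathbb E[\sin(\xi^\alpha/k)\,|\,\mathcal F_t]$$

as $B^1,B^2,\dots$. They are continuous by Lemma 10. Define the *information time* and its inverse by

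$$A_t=C_t+\sum_{i\ge1}2^{-i}\langle B^i\rangle_t,\qquad \tau_u=\inf\{t:A_t>u\}. \tag{2}$$

Since $kB^{\alpha,k}\to M^\alpha$ as $k\to\infty$, each $M^\alpha$ is constant wherever $A$ is. Hence $\tau$ is a time change. We call the continuous process

$$N_u=\big(C_{\tau_u},(M^\alpha_{\tau_u})_{\alpha\in I}\big)$$

the *natural parametrisation* of the model. It satisfies $(C_t,M_t)=N_{A_t}$.

**Theorem 2.** *For two continuous models $\mathbb X$ and $\mathbb Y$ the following are equivalent.*

1. *Their KMEs of all orders agree, that is, $\mathcal D(\mathbb X,\mathbb Y)=0$.*
2. *Their natural parametrisations have the same law.*
3. *They admit time changes after which they have the same adapted distribution.*

The theorem has no pathwise counterpart. If $\xi$ is one bit and $C=0$, every $\xi^\alpha$ is a function of that bit, while $N$ is an affine image of a stopped Brownian motion.

The information time need not be a function of the signatures, but its conditional expectations can be expressed through them. Indeed, if $B$ is a continuous martingale, $h$ is a continuous semimartingale, and $W=2\int(\int h\circ dB)\circ dB$, then under suitable integrability

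$$\mathbb E\Big[\int_t^\infty h\,d\langle B\rangle\,\Big|\,\mathcal F_t\Big]=\mathbb E[W_\infty|\mathcal F_t]-W_t. \tag{3}$$

The right side uses only signatures and one more conditioning. It can therefore serve as the integrand $h$ at the next order. Iterating (3) gives the following statement, from which Theorem 2 follows.

**Proposition 3.** *In a continuous model, every bounded $\sigma(N)$-measurable variable $\zeta$ satisfies*

$$\mathbb E[\zeta\,|\,\mathcal F_{\tau_u}]=\mathbb E[\zeta\,|\,N_v,\ v\le u],\qquad u\ge0.$$

*In particular $N$ is independent of $\mathcal F_0$.*

### 3.3 Jumps, normal forms and compactness

Call a model *finite* if its probability space is finite. Information then arrives at finitely many times, at each of which the current atom splits into children with conditional probabilities $p_1,\dots,p_r$.

The *Walsh interpolation* replaces each split by a continuous experiment. Freeze the clock and run a Walsh Brownian motion on $r$ rays, with weights $p_i$, until it is at distance $1$ from the origin. Select the child corresponding to the ray reached. Then let the clock run until the next split.

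Let $\mathcal K\subset\mathbb R^I$ be the set of KMEs of all models, with the metric $\mathcal D$.

**Theorem 4.**

1. *Every model has the same KMEs as some continuous model. For a finite model one may take its Walsh interpolation.*
2. *The set $\mathcal K$ is compact, and the KMEs of finite models are dense in it.*
3. *Define the* normal form *of a model as the law of the natural parametrisation of any continuous model with the same KMEs. Then $\mathcal D(\mathbb Y_m,\mathbb X)\to0$ if and only if the normal forms of $\mathbb Y_m$ converge weakly to that of $\mathbb X$ on $C([0,\infty],\mathbb R)^{\{0\}\cup I}$.*

The normal form is well defined by Theorem 2. In particular, two finite models have the same KMEs exactly when their Walsh interpolations have the same adapted distribution after time changes. For example, a fair sign revealed at once has the same KMEs as the exit point of a Brownian motion from $(-1,1)$.

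### 3.4 No finite order suffices

**Theorem 5.** *For every $n$ there are two real Brownian motions, stopped before they leave $[-1,1]$, with the following property. With $\xi$ the terminal value, the Brownian filtration and $C=0$, their KMEs of orders $1,\dots,n$ agree, while their laws modulo reparametrisation are mutually singular.*

The usual examples of a strict hierarchy [12, 13] have equal laws and differ in their filtrations. Here arbitrarily high orders are needed to identify the law itself.

## 4 Applications

Take $I_1=\{1,\dots,d\}$ and $b_i=1$, and write $X=(M^1,\dots,M^d)$. Let $\mathcal M$ be the class of models in which $X$ has no jumps. Thus $X$ is any continuous martingale in $[-1,1]^d$ with deterministic starting point. The filtration is arbitrary, so the higher order predictive KMEs may jump.

### 4.1 Recovering a martingale and its option prices

The Fréchet pseudo-distance between continuous paths is $d_F(z,z')=\inf_\phi\sup_t|z_t-z'_{\phi(t)}|$, where $\phi$ ranges over the increasing homeomorphisms of $[0,\infty]$. A *payoff* is a bounded function $g$ of the path $Z=(C,X)$ that is uniformly continuous for $d_F$. Its European and American prices are

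$$E_g(\mathbb X)=\mathbb E[g(Z)],\qquad V_g(\mathbb X)=\sup_\sigma\mathbb E[g(Z_{\cdot\wedge\sigma})],$$

with the supremum over all stopping times. Lookback options are included. With $C_t=t\wedge1$ and $X$ stopped at time $1$, so are discounted American puts.

**Theorem 6.** *For every payoff $g$ there are continuous functions $e_g,v_g:\mathcal K\to\mathbb R$ such that*

$$E_g(\mathbb X)=e_g(\mu(\mathbb X)),\qquad V_g(\mathbb X)=v_g(\mu(\mathbb X))\qquad\text{for all }\mathbb X\in\mathcal M.$$

*In particular, on $\mathcal M$ the KMEs determine the law of $(C,X)$ modulo reparametrisation.*

For $d=1$ and $C=0$, the expected signature of $X$ contains only the law of $X_\infty-X_0$. The higher orders nevertheless determine the law of its running maximum. The martingale property matters here: a real-valued bridge has the same signature as a constant path, and conditioning that signature changes nothing.

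### 4.2 Uniform distribution regression

**Corollary 7.** *Let $\gamma>0$. For every payoff $g$ and $\varepsilon>0$ there are finite models $\mathbb Y_1,\dots,\mathbb Y_k$ and real numbers $a_1,\dots,a_k$ such that*

$$\sup_{\mathbb X\in\mathcal M}\Big|V_g(\mathbb X)-\sum_{j=1}^ka_j\,e^{-\gamma\mathcal D(\mathbb X,\mathbb Y_j)^2}\Big|<\varepsilon.$$

*The same holds for $E_g$.*

No Markov property, volatility bound or common modulus of continuity is assumed. In calendar time the laws of the processes in $\mathcal M$ are not even tight in the uniform topology.

## 5 Conclusion

We determined what higher order KMEs identify, in discrete and in continuous time. Without a clock they forget the speed at which information arrives, and they identify a jump with its Walsh interpolation. They retain everything else, including the tree-like excursions of the predictive KMEs. They form a compact space, on which option prices of bounded continuous martingale models are continuous functions.

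## 6 Future work

Our results are qualitative, and rates in Theorem 1 and Corollary 7 remain to be found. The convergence in Theorem 1 is coordinatewise, or equivalently in $\mathcal D$. We make no claim about the unweighted norms computed in [1] as the grid is refined. It would be useful to find a kernel with a PDE representation that induces the topology of $\mathcal K$.

# Appendix

Part A states the classical results that we use. Part B contains the proofs.

## A Tools from stochastic analysis

Besides Itô's formula, the inequalities of Doob and Burkholder–Davis–Gundy (BDG), and the optional projection theorem, we need the following. The time set is identified with a compact interval where necessary.

**(A1) Energy inequality** [20, Ch. VI]. Let $K$ be continuous, adapted and nondecreasing, with $K_0=0$ and $\mathbb E[K_\infty-K_t|\mathcal F_t]\le c$ for all $t$. Then $\mathbb E[K_\infty^k]\le k!\,c^k$.

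**(A2) Time changes** [21, §§IV.1, V.1]. A continuous martingale is constant on the intervals where its bracket is constant. Brackets and stochastic integrals of continuous semimartingales commute with a time change $\tau$ if the semimartingales are constant on every $[\tau_{u-},\tau_u]$.

**(A3) Stability** [22, 23]. Let $Z_m$ be finite-dimensional processes, each with its own filtration, whose coordinates are clocks or martingales bounded in $L^2$ uniformly in $m$. Suppose $Z_m\to Z$ in the Skorokhod topology, in law or in probability. Then the iterated integrals and brackets of $Z_m$ converge to those of $Z$ in the same sense, jointly with $Z_m$.

**(A4) Walsh Brownian motion** [24]. Let $\rho^i$ be the distance to the origin when the motion is on ray $i$, and $0$ otherwise. The $\rho^i$ are continuous semimartingales with $\rho^i\rho^l=0$ for $i\ne l$. If $\sum_ip_iv_i=0$, then $\sum_i\rho^iv_i$ is a martingale. Distance $1$ is reached in finite time, on ray $i$ with probability $p_i$.

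## B Proofs

### B.1 Proof of Theorem 1

**Lemma 8.** *Let each of $Z^1,\dots,Z^k$ be a clock or a martingale whose terminal value has all moments. For $p\ge2$,*

$$\big\|\sup_t|S^{1\cdots k}_t|\big\|_p\le c_{k,p}\prod_{a=1}^k\|Z^a_\infty\|_{kp},$$

*where $c_{k,p}$ does not depend on the filtration.*

*Proof.* We use induction on $k$ and bound each term of (1). If $v$ is a single martingale letter, BDG bounds the $L^p$ norm of the supremum by a constant times $\|\sup|S^u|\,[Z^k,Z^k]_\infty^{1/2}\|_p$. If $v$ is a single clock letter, the term is at most $\sup|S^u|\,Z^k_\infty$.

If $|v|\ge2$, the total variation of $[Z]^v$ is at most $\prod_{a\in v}[Z^a,Z^a]_\infty^{1/2}$. This follows from the Kunita–Watanabe inequality and $|\Delta Z^a|^2\le[Z^a,Z^a]_\infty$.

In each case, apply Hölder's inequality with exponent $kp$ for each letter of $v$ and exponent $kp/|u|$ for $\sup|S^u|$. BDG and the induction hypothesis finish the proof. ∎

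The uniform moment bounds follow by induction on the order.

Let $\xi^\alpha_m$ denote the coordinates of $\mathbb X_m$. We show by induction that $\xi^\alpha_m\to\xi^\alpha$ in every $L^p$. This is trivial on $I_1$. Assume it on $I_n$ and let $w\in I_{n+1}$.

The signature is multilinear. By Lemma 8, replacing each martingale $\mathbb E[\xi^\alpha_m|\mathcal F_{r_m(t)}]$ by $M^\alpha_{r_m(t)}$ changes $\xi^w_m$ by a quantity that tends to $0$ in every $L^p$. The finitely many processes $M^\alpha_{r_m(\cdot)}$ involved, together with the clock of $\mathbb X_m$, converge almost surely to $(M^\alpha)$ and $C$ in the Skorokhod topology. So (A3) gives $\xi^w_m\to\xi^w$ in probability. The moment bounds upgrade this to every $L^p$. ∎

### B.2 Proof of Proposition 3

Fix a continuous model. Let $\mathcal S$ be the space of continuous semimartingales $Y=Y_0+L+D$, with local martingale part $L$ and finite variation part $D$, such that

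$$\|Y\|_{(p)}=\Big\||Y_0|+\langle L\rangle_\infty^{1/2}+\int_0^\infty|dD|\Big\|_p<\infty\qquad\text{for all }p\ge2.$$

We give $\mathcal S$ the topology of these norms. They increase with $p$. Hence an element of $\mathcal S$ lies in the closure of a set as soon as it lies in its closure for each norm separately.

Write $Y^*=\sup_t|Y_t|$. By BDG, $\|Y^*\|_p\le c_p\|Y\|_{(p)}$. By Itô's formula and Hölder's inequality, the maps $(Y,Y')\mapsto\int Y\circ dY'$ and $Y\mapsto\sin Y$ are continuous on $\mathcal S$. We call $\widehat Y_t=\mathbb E[Y_\infty|\mathcal F_t]$ the *prediction* of $Y$.

Let $\mathcal R\subset\mathcal S$ be the closed linear span of the constant $1$ and the running signatures $S^w$, for $w\in I_n$ and $n\ge2$. Every element of $\mathcal R$ has a deterministic initial value.

**Lemma 9.** *The space $\mathcal R$ contains $C$ and all $M^\alpha$. It is stable under Stratonovich integration, products and prediction.*

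*Proof.* The one-letter words give $C=S^{(0)}$ and $M^\alpha=\mu^\alpha+S^{(\alpha)}$. Also $M^{(\alpha)}=M^\alpha-\mu^\alpha$. So a letter $\alpha$ of order $n$ can be replaced by the letter $(\alpha)$ of order $n+1$ without changing any signature. Any finite set of running signatures can therefore be written in one alphabet.

The shuffle identity now shows that $\int S^u\circ dS^{va}=\int S^uS^v\circ dM^a$ lies in the span. Furthermore $\widehat{S^w}=M^w$ lies in the span. Both stability properties pass to the closure, the second by BDG. Products follow from $YY'=Y_0Y_0'+\int Y\circ dY'+\int Y'\circ dY$. ∎

The next lemma takes the place of a moment determinacy assumption.

**Lemma 10.** *If $Y\in\mathcal R$, then $\sin Y\in\mathcal R$. In particular every $B^{\alpha,k}$ belongs to $\mathcal R$.*

*Proof.* Put $K^Y=\langle L\rangle+\int|dD|$. Call $Y$ *tame* if $\mathbb E[K^Y_\infty-K^Y_t|\mathcal F_t]$ is bounded by a constant independent of $t$.

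*Step 1: tame elements.* Let $Y\in\mathcal R$ be tame. By (A1), $\|K^Y_\infty\|_q=O(q)$. The BDG constant for continuous martingales is $O(\sqrt q)$, so $\|Y^*\|_q=O(q)$.

For real $\lambda$, the function $y^ke^{i\lambda y}$ and its first two derivatives are bounded by $(k+1+|\lambda|)^2(1+|y|)^k$. By Itô's formula,

$$\|Y^ke^{i\lambda Y}\|_{(p)}\le c\,(k+1+|\lambda|)^2\,\|(1+Y^*)^k\|_{2p}\,\|1+K^Y_\infty\|_{2p}\le c_{\lambda,p}\,R_p^k\,k!, \tag{4}$$

where $R_p$ does not depend on $\lambda$ or $k$.

Fix $p$. Let $\Lambda$ be the set of real $\lambda$ such that, for every $k\ge0$, the process $Y^ke^{i\lambda Y}$ lies in the $\|\cdot\|_{(p)}$-closure of $\mathcal R+i\mathcal R$. Lemma 9 gives $0\in\Lambda$. By (4), the series

$$Y^ke^{i(\lambda+\delta)Y}=\sum_{j\ge0}\frac{(i\delta)^j}{j!}\,Y^{k+j}e^{i\lambda Y}$$

converges in $\|\cdot\|_{(p)}$ when $|\delta|<1/R_p$. Hence $\Lambda=\mathbb R$. Since $p$ was arbitrary, $\sin(\lambda Y)\in\mathcal R$ for all real $\lambda$.

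*Step 2: density.* Let $\mathcal T$ be the linear space of bounded tame elements of $\mathcal R$. It contains $1$, $C$ and every bounded martingale in $\mathcal R$. In particular it contains $M^i$ for $i\in I_1$, and it is stable under prediction.

Let $Y,Y'\in\mathcal T$ and $W=\int Y\circ dY'$. Then $dK^W\le c\,(dK^Y+dK^{Y'})$, so $W$ is a tame element of $\mathcal R$. By Step 1, $k\sin(W/k)\in\mathcal R$. This process is bounded. By Itô's formula it is tame and converges to $W$ in $\mathcal S$ as $k\to\infty$. Thus $W\in\overline{\mathcal T}$.

By continuity, $\overline{\mathcal T}$ is stable under Stratonovich integration and prediction. By induction on the order it contains every $M^\alpha$ and every $S^w$. So $\overline{\mathcal T}=\mathcal R$.

The first claim follows from Step 1 and the continuity of $Y\mapsto\sin Y$. The second follows because $B^{\alpha,k}$ is the prediction of $\sin(M^\alpha/k)$. ∎

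The information time (2) is therefore continuous. Since $|B^i|\le1$, we have $\mathbb E[A_\infty-A_t|\mathcal F_t]\le2$. By (A1),

$$\mathbb E[A_\infty^k]\le2^kk!. \tag{5}$$

Doob's inequality and $|x-k\sin(x/k)|\le|x|^3/(6k^2)$ give

$$\big\|(M^\alpha-kB^{\alpha,k})^*\big\|_2\le k^{-2}\|\xi^\alpha\|_6^3. \tag{6}$$

Together with (A2), this justifies the claim in Sec. 3.2 that $\tau$ is a time change.

**Lemma 11.** *For $h\in\mathcal R$, the potential $(Uh)_t=\mathbb E[\int_t^\infty h\,dA\,|\,\mathcal F_t]$ belongs to $\mathcal R$.*

*Proof.* Let $W^0=\int h\,dC$. For $i\ge1$ let $Y^i=\int h\circ dB^i$ and

$$W^i=2\int Y^i\circ dB^i=2\int Y^i\,dB^i+\int h\,d\langle B^i\rangle.$$

All these processes lie in $\mathcal R$. The Itô integral is a true martingale, which proves (3) for $B=B^i$. Therefore

$$Uh=\sum_{i\ge0}2^{-i}\big(\widehat{W^i}-W^i\big).$$

Each term lies in $\mathcal R$ by Lemma 9. For $i\ge1$, identity (3) and BDG give $\|\widehat{W^i}-W^i\|_{(p)}\le c_p\|h^*\langle B^i\rangle_\infty\|_p$. This is bounded uniformly in $i$ by (A1), so the series converges in $\mathcal S$. ∎

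*Proof of Proposition 3.* Let $\mathcal N_u$ be the completion of $\sigma(N_v:v\le u)$. By (A2), $S^w_{\tau_u}$ is an iterated integral of $N$ over $[0,u]$. Hence $Y_{\tau_u}$ is $\mathcal N_u$-measurable for every $Y\in\mathcal R$. So is $A_{\tau_u}=u\wedge A_\infty$, because $\langle B^i\rangle_{\tau_u}$ is the quadratic variation of $v\mapsto B^i_{\tau_v}$ on $[0,u]$.

Call an integrable variable $\zeta$ *good* if $\mathbb E[\zeta|\mathcal F_{\tau_u}]$ is $\mathcal N_u$-measurable for all $u$. Good variables form a closed subspace of $L^1$. We must show that all bounded $\sigma(N)$-measurable variables are good.

*Step 1: iterated integrals against $A$.* For $h^1,\dots,h^k\in\mathcal R$ put

$$J_{s,t}(h^1,\dots,h^k)=\int_{s<s_1<\dots<s_k<t}h^1_{s_1}\cdots h^k_{s_k}\,dA_{s_1}\cdots dA_{s_k},$$

with $J=1$ if $k=0$. Let $Y\in\mathcal R$. Induction on $k$ and the optional projection theorem give, for every stopping time $\sigma$,

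$$\mathbb E\big[Y_\infty J_{\sigma,\infty}(h^1,\dots,h^k)\,\big|\,\mathcal F_\sigma\big]=U\big(h^1U(h^2\cdots U(h^k\widehat Y))\big)_\sigma. \tag{7}$$

For $k=0$ the right side is $\widehat Y_\sigma$. By Lemmas 9 and 11, it is always the value at $\sigma$ of an element of $\mathcal R$. Now split the simplex at $\tau_u$:

$$J_{0,\infty}(h^1,\dots,h^k)=\sum_{j=0}^kJ_{0,\tau_u}(h^1,\dots,h^j)\,J_{\tau_u,\infty}(h^{j+1},\dots,h^k).$$

The first factor is the Lebesgue integral of $h^1_{\tau_{v_1}}\cdots h^j_{\tau_{v_j}}$ over $0<v_1<\dots<v_j<u\wedge A_\infty$. It is thus $\mathcal N_u$-measurable. By (7), $Y_\infty J_{0,\infty}(h^1,\dots,h^k)$ is good.

By the shuffle identity, these variables span an algebra $\mathcal P$. Its closure $\overline{\mathcal P}$ in $\bigcap_{p<\infty}L^p$ is again an algebra of good variables.

*Step 2: Laplace transforms.* For $h\in\{C,B^1,B^2,\dots\}$ set

$$G_h(\lambda)=\lambda\int_0^\infty e^{-\lambda A_t}h_t\,dA_t+e^{-\lambda A_\infty}h_\infty.$$

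By (5), this is a holomorphic $L^p$-valued function on $\{\operatorname{Re}\lambda>-1/(8p)\}$. Its Taylor coefficients at $0$ are combinations of $\int A^kh\,dA=k!\,J_{0,\infty}(1,\dots,1,h)$ and $A_\infty^kh_\infty$. These lie in $\mathcal P$.

Every continuous linear functional on $L^p$ that vanishes on $\mathcal P$ therefore vanishes on $G_h(\lambda)$ for all $\lambda>0$. By the Hahn–Banach theorem, applied for each $p$, we get $G_h(\lambda)\in\overline{\mathcal P}$.

For $\lambda>0$ we have $G_h(\lambda)=\lambda\int_0^\infty e^{-\lambda v}h_{\tau_v}\,dv$. These variables are bounded. By uniqueness of Laplace transforms and (6), they generate $\sigma(N)$ up to null sets. By the monotone class theorem, the unital algebra they generate is dense in $L^1(\sigma(N))$. That algebra lies in $\overline{\mathcal P}$, so every element of $L^1(\sigma(N))$ is good.

Finally, $N_0$ is deterministic and $\mathcal F_0\subset\mathcal F_{\tau_0}$. Taking $u=0$ shows that $N$ is independent of $\mathcal F_0$. ∎

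### B.3 Proof of Theorem 2

*(1) implies (2).* Form the disjoint union of the two filtered spaces, giving each mass $1/2$. The component is then known at time $0$. Paste together the variables $\xi^i$ and the clocks.

We claim that the predictive KMEs of the union are the pasted predictive KMEs. Suppose $\xi^\alpha$ is the pasted variable. Its martingale is the pasted martingale on $[0,\infty]$. It has no jump at $0$, because $\mu^\alpha(\mathbb X)=\mu^\alpha(\mathbb Y)$. The signatures of the next order are therefore pasted as well, and the claim follows by induction.

So the union is a continuous model, and its natural parametrisation restricts on each component to that of $\mathbb X$ or $\mathbb Y$. By Proposition 3 it is independent of the component. This is (2).

*(2) implies (3).* Use the time changes defined by the information times. In the time-changed model, $\xi^i$ and the clock are functions of $N$. By Proposition 3, conditioning a bounded function of $N$ on $\mathcal F_{\tau_u}$ gives a function of $N$ that is determined by the law of $N$. By induction, every adapted functional is the same function of $N$ in both models. Its two means agree.

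*(3) implies (1).* Time changes preserve KMEs, so we may assume that the models have the same adapted distribution. In a discretised model, $\xi^w_m$ is a polynomial in finitely many clock values, conditional expectations of lower order coordinates, and means of those coordinates. By induction it is the same adapted functional in both models. Hence $\mu(\mathbb X_m)=\mu(\mathbb Y_m)$, and Theorem 1 gives (1). ∎

### B.4 Proof of Theorem 4

**Lemma 12.** *The set $\mathcal L$ of laws of natural parametrisations of continuous models is weakly compact.*

*Proof.* Take a sequence of continuous models. After a time change, each satisfies

$$C_u+\sum_i2^{-i}\langle B^i\rangle_u=u\wedge A_\infty,\qquad \mathbb E[A_\infty]\le2. \tag{8}$$

So $C$ is $1$-Lipschitz, and BDG gives $\mathbb E|B^i_u-B^i_v|^4\le c\,4^i|u-v|^2$. All these processes are constant after $A_\infty$. By Kolmogorov's criterion, $C$ and each $B^i$ are tight in $C([0,\infty],\mathbb R)$. By (6) and the uniform bounds of Theorem 1, so is each $M^\alpha$.

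Pass to a subsequence along which $(C,M,B)$ converges in law. Equip the limit with the usual augmentation of its natural filtration. By the moment bounds, the limiting $M^\alpha$ and $B^i$ are continuous martingales with all moments. Their initial values are deterministic.

By (A3), the identities

$$M^w_\infty=S^w_\infty,\qquad B^{\alpha,k}_\infty=\sin(M^\alpha_\infty/k)$$

and (8) pass to the limit. For (8) we use that the tail of the series beyond index $i$ has mean at most $2^{-i}$.

The limit is therefore a continuous model with $\xi^i=M^i_\infty$ and predictive KMEs $M^\alpha$. By (8), its natural parametrisation is $(C,M)$ itself. ∎

**Lemma 13.** *The Walsh interpolation of a finite model is continuous and has the same KMEs.*

*Proof.* By (A4), the interpolation selects an outcome of the finite model with the correct law. Let $\eta$ be a vector-valued function of this outcome. Consider one split. Let $\bar\eta$ be the mean of $\eta$ on the current atom, and $\bar\eta+v_i$ its mean on child $i$. Then $\sum_ip_iv_i=0$.

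The process that equals $\bar\eta+\sum_i\rho^iv_i$ during each split, and is constant in between, is a bounded continuous martingale ending at $\eta$. It is therefore the conditional expectation of $\eta$.

We compute the signature of $Y=\sum_i\rho^iv_i$ during one split. Let $i\ne l$, and let $f$ be smooth with $f(0)=0$. Since $\rho^i$ vanishes on the open set of times $\{\rho^l>0\}$, we have $\int f(\rho^l)\,d\rho^i=0$. Integration by parts in $\rho^i\rho^l=0$ then gives $\langle\rho^i,\rho^l\rangle=0$. Hence $\int f(\rho^l)\circ d\rho^i=0$. Since $\exp Y=1+\sum_l(\exp(\rho^lv_l)-1)$, it follows that

$$d\exp Y=\sum_i\exp(\rho^iv_i)\otimes v_i\circ d\rho^i=\exp Y\otimes\circ\,dY.$$

So the split contributes $\exp(v_i)$ to the signature, where $i$ is the selected child. This is also the contribution of the jump in the finite model. Between splits only the clock moves, and it moves identically in both models. By Chen's identity and induction on the order, each $\xi^\alpha$ is the same function of the outcome in both. ∎

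**Lemma 14.** *For every model $\mathbb X$ there are finite models $\mathbb Y_m$ with $\mathcal D(\mathbb Y_m,\mathbb X)\to0$.*

*Proof.* Fix $m$. Choose finite $\sigma$-algebras $\mathcal G^k_j\subset\mathcal F_{t_j}$, increasing in $j$ and in $k$, with two properties:

- the rounded clock value $2^{-k}\lfloor2^kC_{t_j}\rfloor$ is $\mathcal G^k_j$-measurable;
- each of the countably many variables $\mathbb E[\xi^\alpha_m|\mathcal F_{t_j}]$ is measurable for $\bigvee_k\mathcal G^k_j$.

In $\mathbb X_m$, replace $\mathcal F_{t_j}$ by $\mathcal G^k_j$, the values $C_{t_j}$ by their roundings, and $\xi^i$ by $\mathbb E[\xi^i|\mathcal G^k_{m^2}]$. This gives a finite model.

On a fixed grid, each signature coordinate is a polynomial in finitely many bounded variables. Martingale convergence and induction on the order show that the coordinates of the finite model converge to $\xi^\alpha_m$ in every $L^p$ as $k\to\infty$. Let $\mathbb Y_m$ correspond to any $k$ large enough that $\mathcal D(\mathbb Y_m,\mathbb X_m)\le1/m$, and apply Theorem 1. ∎

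*Proof of Theorem 4.* The KMEs of a continuous model are the coordinates of the deterministic point $N_0$. They therefore define a continuous map $\mathcal L\to\mathcal K$. It is injective by Theorem 2. By Lemma 12 it is a homeomorphism onto a compact subset of $\mathcal K$. This subset contains the KMEs of all finite models by Lemma 13, and these are dense in $\mathcal K$ by Lemma 14. So the map is onto, which proves all three statements. ∎

### B.5 Proof of Theorem 5

Let $W$ be a real Brownian motion started at $0$, and set $\sigma_0=0$. For $k=1,\dots,n$, proceed as follows from time $\sigma_{k-1}$. Wait until $W$ has moved by $\pm1$, then wait until it has moved by $\pm1$ again. Let $s_k$ be the product of the two signs. Let $\sigma_k$ be the first later time at which $|W|=3k$.

Put $c_k=c_0s_1\cdots s_k$, where $c_0=1$ in the first model and $c_0=-1$ in the second. After $\sigma_n$, stop when $|W|=3n+2+c_n$. Let $\xi$ be the value at that time. Brownian scaling brings the range into $[-1,1]$.

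The signs $s_k$ and $c_n$ can be read from the unparametrised stopped path, and they determine $c_0$. So the two laws are mutually singular.

Let $H_k=(c_k,(W_{\sigma_k+t})_{t\ge0})$. Given $\mathcal F_{\sigma_{k-1}}$, the sign $s_k$ is fair. Given $s_k$ as well, the two unit moves have total mean zero. Optional stopping therefore gives, for $k\ge1$ and on $\{t\le\sigma_{k-1}\}$,

$$\mathbb P\big(c_k=c,\ W_{\sigma_k}=\pm3k\,\big|\,\mathcal F_t\big)=\frac14\Big(1\pm\frac{W_t}{3k}\Big),\qquad c\in\{-1,1\}. \tag{9}$$

In particular, for $k\ge1$ the variable $H_k$ has the same law in both models.

We claim that for $j\le n$ the coordinates of order $j$ are the same functions of $H_{n-j+1}$ in both models. This is clear for $j=1$. Suppose it holds for some $j<n$, and put $k=n-j+1\ge2$.

By (9) and the strong Markov property, $M^\alpha_t=\mu^\alpha+\beta^\alpha W_t$ on $[0,\sigma_{k-1}]$ for every $\alpha\in I_j$. The constants are the same in both models. The signature over this interval is thus $\exp(\beta W_{\sigma_{k-1}})$, a function of $H_{k-1}$.

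After $\sigma_{k-1}$, the strong Markov property shows that the martingales $M^\alpha$, and hence their signature, are the same functions of $H_{k-1}$ in both models. Chen's identity proves the claim for $j+1$. Taking means shows that the KMEs of orders $1,\dots,n$ agree. ∎

### B.6 Proofs of Theorem 6 and Corollary 7

*Step 1: continuous models.* Let $\Gamma_u$ be the payoff of the $(C,X)$-coordinates of $N$ stopped at $u$. It is bounded and continuous on $[0,\infty]$, and $g(Z_{\cdot\wedge t})=\Gamma_{A_t}$. Hence $E_g=\mathbb E[\Gamma_\infty]$, which is a continuous function on $\mathcal L$.

The maps $\sigma\mapsto A_\sigma$ and $\nu\mapsto\tau_\nu$ carry stopping times between the two time scales and preserve the payoff. So $V_g=\sup_\nu\mathbb E[\Gamma_\nu]$, with the supremum over stopping times of $(\mathcal F_{\tau_u})$.

For a finite grid $\pi$ containing $0$ and $\infty$, let $v_\pi$ be this supremum restricted to $\pi$-valued times. Rounding $\nu$ up shows that $V_g-v_\pi$ is at most the expected maximal oscillation of $\Gamma$ over a grid cell. Since $\mathcal L$ is tight, this can be made uniformly small. It suffices to show that $v_\pi$ is a continuous function on $\mathcal L$.

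By backward induction and Proposition 3, $v_\pi$ is unchanged if we use the natural filtration of $N$. So it depends only on the law of $N$.

The decision to stop at a grid time can be approximated in $L^1$ by a stopping probability that is a continuous function of the past of $N$. Thus $v_\pi$ is a supremum of continuous functions on $\mathcal L$, and is lower semicontinuous.

For upper semicontinuity, let $N_m\to N$ in law and let $\nu_m$ be optimal $\pi$-valued times. Repeat the proof of Lemma 12 with $\nu_m$ adjoined to $(C,M,B)$. Since $\pi$ is finite, the martingale property passes to the limit in the filtration generated by $(C,M,B)$ and $\mathbf 1_{\{\nu\le u\}}$. We obtain a continuous model satisfying (8), with natural parametrisation distributed as $N$, in which $\nu$ is a stopping time. Along the chosen subsequence the values converge to $\mathbb E[\Gamma_\nu]$, which is at most $v_\pi$ at the law of $N$. This applies to every subsequence, so $v_\pi$ is upper semicontinuous.

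Through the homeomorphism $\mathcal L\to\mathcal K$ we obtain continuous functions $e_g,v_g$ on $\mathcal K$ that give the prices in every continuous model.

*Step 2: arbitrary filtrations.* Let $\mathbb X\in\mathcal M$. Take the finite models $\mathbb Y_m$ of Lemma 14, with $\sigma$-algebras $\mathcal G_j$ and rounded clock values $\bar C_j$. Put $Y_j=\mathbb E[X_\infty|\mathcal G_j]$. The construction allows us to require two further properties:

- $\sum_j\mathbb E|Y_j-X_{t_j}|^4\le1/m$ and $|\bar C_j-C_{t_j}|\le1/m$;
- some $1/m$-optimal stopping time for $\mathbb X$, rounded up to the grid, is a $(\mathcal G_j)$-stopping time.

Let $\gamma_j$ be the payoff of the polygon through $(\bar C_l,Y_l)_{l\le j}$. Let $w_m$ be the optimal stopping value of $(\gamma_j)$ in the filtration $(\mathcal G_j)$.

Since $Z$ is continuous and $g$ is bounded and uniformly continuous,

$$\mathbb E\Big[\max_j\sup_{t\in[t_{j-1},t_j]}|g(Z_{\cdot\wedge t})-\gamma_j|\Big]\to0. \tag{10}$$

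Hence $\mathbb E[\gamma_{m^2}]\to E_g(\mathbb X)$. Also $w_m\to V_g(\mathbb X)$: the upper bound follows from $\mathcal G_j\subset\mathcal F_{t_j}$, and the lower bound from the second requirement.

Now consider the Walsh interpolation of $\mathbb Y_m$. For the grid increments of $X$,

$$\sum_j|\Delta_jX|^4\le\max_j|\Delta_jX|^2\sum_j|\Delta_jX|^2.$$

The first factor tends to $0$ boundedly, and the second is bounded in $L^2$ by BDG. Therefore $\sum_j\mathbb E|Y_j-Y_{j-1}|^4\to0$. By Doob's inequality, the largest oscillation of the interpolated martingale during a single split tends to $0$ in $L^4$. So does the largest clock increment between splits. Thus (10) also holds for the interpolation, with the completion times of the splits as grid.

Given the current atom, future atoms are independent of the Walsh paths already run. By backward induction, the optimal stopping value of $(\gamma_j)$ in the interpolation is again $w_m$. The prices of the interpolations therefore converge to $E_g(\mathbb X)$ and $V_g(\mathbb X)$.

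By Step 1 and Lemma 13, these prices equal $e_g(\mu(\mathbb Y_m))$ and $v_g(\mu(\mathbb Y_m))$. They converge to $e_g(\mu(\mathbb X))$ and $v_g(\mu(\mathbb X))$, which proves the two formulas. Bounded $d_F$-Lipschitz functions determine laws on the space of unparametrised curves, and this gives the last assertion of Theorem 6. ∎

*Proof of Corollary 7.* The map $\mu\mapsto(\sqrt{\kappa_\alpha}\,\mu^\alpha)_\alpha$ is a continuous injection of the compact metric space $\mathcal K$ into a separable Hilbert space. For any such injection, the RKHS of the associated Gaussian kernel is dense in $C(\mathcal K)$ [25, Thm. 2.2]. Finite kernel expansions are therefore dense in $C(\mathcal K)$. By Theorem 4(2), their centres can be moved to KMEs of finite models with arbitrarily small uniform error. Apply this to $v_g$ and $e_g$. ∎
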